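# Ordonnancement avec peu de fenêtres de temps supplémentaires

Claude

*Autonomous unpublished manuscript*

**Résumé**

Nous étudions l'approximation de la coloration pondérée lorsque l'algorithme et l'optimum ne disposent que de j ≥ 1 couleurs supplémentaires. Supposons P ≠ NP. Pour la coloration des arêtes des multigraphes bipartis de degré maximum Δ en Δ + j couleurs au plus, le meilleur rapport polynomial est Θ(1 + √Δ/j). Pour la coloration des sommets en q + j couleurs au plus, une q-coloration étant donnée, le seuil vaut q²/(2q − 1) si j = 1 et q³/(3q² − 3q + 1) si j ≥ 2. Pour q ≥ 5, ces deux bornes inférieures reposent sur une prépublication de 2026.

**Mots-clés :** Coloration pondérée ; Coloration d'arêtes ; Seuil d'approximation ; Arrondi itératif.

# Time slot scheduling with few spare slots

**Abstract**

In time slot scheduling, jobs are partitioned into slots of compatible jobs, each slot lasts as long as its longest job, and the total length is minimized. We ask how approximability depends on the number j ≥ 1 of spare slots, when the algorithm and the optimum obey the same limit. Assume P ≠ NP.

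If the jobs are the edges of a bipartite multigraph of maximum degree Δ and Δ + j slots are available, the best polynomial time ratio is Θ(1 + √Δ/j). Hence a constant ratio is possible exactly when j = Ω(√Δ).

If the jobs are the nodes of a graph given with a q-coloring and q + j slots are available, the threshold is q²/(2q − 1) for j = 1. It is q³/(3q² − 3q + 1) for every j ≥ 2, and also without any limit. For q ≥ 5, these two lower bounds rely on a 2026 preprint on coloring 3-colorable graphs.

**Keywords:** Weighted coloring; Edge coloring; Approximation threshold; Iterative rounding.

## 1 Introduction

Let G be a graph whose nodes are jobs with positive weights w(v), and whose edges join incompatible jobs. A schedule is a partition S = (S₁, …, S_k) of the nodes into stable sets, called *slots*, some of which may be empty. The *length* w(S_i) of a slot is the largest weight in it, or 0 if it is empty. The cost of the schedule is

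C(S) = w(S₁) + … + w(S_k).

Demange, de Werra, Monnot and Paschos ([5]) call the minimization of this cost Time Slot Scheduling (TSS). They also study the edge version ETSS, where the jobs are the edges of a bipartite multigraph and the slots are matchings.

A theme of [5] is that a cheap schedule may need more slots than feasibility requires. In applications such as switch scheduling, however, each slot is a reconfiguration and their number may be limited. We therefore make an upper bound k on the number of slots part of the input, and write opt_k for the least cost under this bound. Our question is: *how many spare slots are needed before a good schedule can be found efficiently?*

Our main result answers this for ETSS. With maximum degree Δ and k = Δ + j, where j ≥ 1, the best polynomial time ratio with respect to opt_k is

Θ(1 + √Δ / j),

unless P = NP (Propositions 4 and 5). The hidden constants are absolute. The lower bound needs only three distinct weights, but it uses parallel edges. The transition at j ≈ √Δ occurs well before the limit stops affecting the optimum: at that point opt_k can still exceed the unrestricted optimum by a factor of order √Δ (Proposition 1).

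For TSS in a graph given with a q-coloring, we determine the threshold exactly for every j ≥ 1 (Propositions 2 and 3). It no longer changes after the second spare slot. For q ≥ 5 the lower bound uses the preprint [14].

Without a limit on the slots, ETSS is approximable within 2 (Kesselman and Kogan ([12])), and Lucarelli and Milis ([13]) obtained 1.74 for bipartite graphs. It is hard below 7/6 (de Werra et al. ([6])). Decompositions of traffic matrices into a minimum number of matchings were shown to be NP-hard to optimize by Gopal and Wong ([10]) and Rendl ([16]). Rote and Vogel ([18]) give guarantees for decomposing an n × n matrix into between n and n² matchings. In their model a job may be split among several slots, which is not allowed here.

Node colorings with a bounded number of slots go back to Guan and Zhu ([11]). Their exact complexity on forests is studied by Araújo et al. ([1]). For bipartite graphs without a limit, the threshold is 8/7 ([5], [6], [15]). Escoffier et al. ([7]) obtained the ratio q³/(3q² − 3q + 1) when a q-coloring is given, and Proposition 3 supplies the matching lower bound. We know of no earlier result that determines approximability as a function of the number of spare slots.

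## 2 General properties

We denote by τ₁ ≥ τ₂ ≥ … the slot lengths of an optimal schedule, completed by zeros. We write opt_∞ for the optimum without a limit. The sides of a bipartite multigraph are L and R.

We shall often use König's theorem: the edges of a bipartite multigraph of maximum degree at most b can be partitioned into b matchings in polynomial time. Thus a group of edges of weight at most t, with maximum degree at most b, can be scheduled in b slots at cost at most bt.

The following proposition shows that our algorithm for ETSS cannot be analyzed by comparison with opt_∞.

**Proposition 1.** *Let 1 ≤ j ≤ Δ/2 and k = Δ + j. Every instance of ETSS of maximum degree Δ satisfies opt_k ≤ (k/(j + 1)) opt_∞. Some instance satisfies opt_k ≥ (Δ/(12j)) opt_∞.*

**Proof.** Keep the j longest slots of an unrestricted optimum and recolor the other edges with Δ colors. The cost is at most τ₁ + … + τ_j + Δτ_{j+1} ≤ opt_∞ + (Δ − 1)τ_{j+1}. Since τ_{j+1} ≤ opt_∞/(j + 1), the first claim follows.

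For the second claim, take a node c and ⌊Δ/(2j)⌋ pairs of nodes z, z′. In each pair, join z to z′ by Δ − 2j edges and z′ to c by 2j edges, all of weight 1. Attach to z a further 2j pendant edges of weight Δ. Then opt_∞ ≤ 2jΔ + Δ ≤ 3jΔ.

With k slots, the pendant edges at z and the edges [z′, c] all lie in the 3j slots not used between z and z′. So at least j of the edges [z′, c] lie in slots of length Δ. Counting at c, there are at least j⌊Δ/(2j)⌋ ≥ Δ/4 such slots, and opt_k ≥ Δ²/4. ∎

## 3 Bipartite graphs and graphs with a given coloring

In this section q ≥ 2 is fixed, and a proper q-coloring of G, not necessarily minimum, is part of the input. We set k = q + j with 1 ≤ j ≤ ∞, and

m = min{j, 2},  ρ(q, j) = 1 / (1 − (1 − 1/q)^{m+1}).

Thus ρ(q, 1) = q²/(2q − 1), and ρ(q, j) = q³/(3q² − 3q + 1) for j ≥ 2.

### 3.1 A positive result

The method is that of [5], [6] and [7]. We give the proof in order to count the slots.

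**Proposition 2.** *Given a q-coloring, one can find in polynomial time a schedule with at most q + min{j, 2} slots and cost at most ρ(q, j) opt_k.*

**Proof.** For i = 0, …, m, try all values of τ₁, …, τ_{i+1} among the weights and 0. Place the nodes heavier than τ_{i+1} in i slots of lengths at most τ₁, …, τ_i, if this is possible. Since i ≤ 2, this is a 2-SAT problem. Put the remaining nodes in q further slots according to the given coloring.

Let C be the least cost found, and let P_i = τ₁ + … + τ_i for the correct values. Then C ≤ P_i + qτ_{i+1}, so C − P_{i+1} ≤ (1 − 1/q)(C − P_i) for 0 ≤ i ≤ m. As P₀ = 0, we get opt_k ≥ P_{m+1} ≥ C/ρ(q, j). ∎

### 3.2 An inapproximability result

We use the following statement.

(H_q) *It is NP-hard to distinguish 3-colorable graphs from graphs that are not (q + 1)-colorable.*

For q ≤ 4 it follows from Barto et al. ([2]), who prove it with q + 1 = 5. For all q it follows from the preprint [14]. That paper proves, for each fixed 0 < δ < 1/3, that it is NP-hard to distinguish 3-colorable graphs from graphs whose stable sets all contain less than a fraction δ of the nodes.

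Given a graph F, construct a graph F′ as follows.

1. Declare the nodes of F *light*. Add a *heavy* node d₁, a *medium* node d₂, and the edge [d₁, d₂].
2. For each node u of F and each pair {i, i′} ⊂ {1, 2, 3}, add a node of type i and a node of type i′ that form a triangle with u.
3. Nodes of type 1 are light and are joined to d₁. Nodes of type 2 are light and are joined to d₂. Nodes of type 3 are medium.

Let G be the product F′ × K_q. Its nodes are the pairs (x, s) with x in F′ and 1 ≤ s ≤ q. Two nodes (x, s) and (x′, s′) are adjacent when [x, x′] is an edge and s ≠ s′. The node (x, s) is heavy, medium or light according to x. The second coordinate is a q-coloring of G.

**Lemma 1.** *(i) If F is 3-colorable, then G has a 3-coloring in which heavy nodes have color 1 and medium nodes have color 1 or 2.*

*(ii) If F is not (q + 1)-colorable, then every coloring of G uses at least q colors on the heavy nodes, or at least q + 1 colors on the heavy and medium nodes together, or at least q + 2 colors in all.*

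**Proof.** (i) Color F, and give color i to d_i. We color the remaining nodes of F′ so that nodes of type i avoid color i. Consider a triangle on u with types i and i′, and let i″ be the third color. If u has color i″, give the two nodes the colors i′ and i, respectively. If u has color i, give them i′ and i″. The last case is symmetric. Finally, give (x, s) the color of x.

(ii) Suppose that a coloring violates all three alternatives. Complete its palette to exactly q + 1 colors. Call {x} × {1, …, q} the *fiber* of x. We use a standard observation on products (see Burr et al. ([4])): a color repeated in the fiber of x is absent from the fibers of all neighbors of x.

The fiber of d₁ has at most q − 1 colors, so it repeats a color c₁. The fiber of d₂ avoids c₁, so it also has at most q − 1 colors and repeats a color c₂ ≠ c₁. Some color c₃ is absent from all heavy and medium nodes. These three colors are distinct, and the fiber of each node of type i avoids c_i.

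If every fiber of F repeated a color, the repeated colors would give a (q + 1)-coloring of F. So for some node u of F, the fiber of u has q distinct colors and misses a single color z. Two of c₁, c₂, c₃, say c_i and c_{i′}, therefore appear on nodes (u, s) and (u, s′), with s ≠ s′.

Let x and x′ be the nodes of types i and i′ that form a triangle with u. The node (x, s) is adjacent to every (u, t) with t ≠ s, so its color is c_i or z. It avoids c_i, so its color is z. Likewise (x′, s′) has color z. These two nodes are adjacent, a contradiction. ∎

**Proposition 3.** *Assume (H_q) and P ≠ NP, and let 1 ≤ j ≤ ∞ and ε > 0. No polynomial time algorithm achieves ratio ρ(q, j) − ε for TSS with q + j slots and a given q-coloring. This holds even with three distinct weights.*

**Proof.** Give weights a > b > c to the heavy, medium and light nodes of G. In case (i) of Lemma 1, opt_k ≤ a + b + c. In case (ii), the three alternatives give costs at least

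qa,  a + qb,  a + b + qc,

respectively. For the third, note that some heavy node is adjacent to a medium node.

For j ≥ 2, take (a, b, c) = (q², q(q − 1), (q − 1)²). All three bounds equal q³, while a + b + c = 3q² − 3q + 1.

For j = 1 the third alternative is impossible. Take (a, b, c) = (Nq, N(q − 1), 1) with N large. The first two bounds equal Nq², while a + b + c = N(2q − 1) + 1. ∎

**Remark 1.** The 4/3-approximation of [5] for bipartite graphs uses three slots, and ρ(2, 1) = 4/3. Unless P = NP, no polynomial time algorithm using three slots does better, even in comparison with the best schedule having three slots.

## 4 The edge coloring model

Throughout this section H is a bipartite multigraph of maximum degree Δ, and k = Δ + j with j ≥ 1.

### 4.1 Complexity results

Spare slots destroy the usual forcing arguments, since every node may miss j colors. Our reduction forces most nodes to miss them among slots of a prescribed length. We first describe the problem to be simulated. Its gadgets are in the spirit of the two-commodity reduction of Even et al. ([8]).

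A *demand graph* is a bipartite graph Γ in which each node z has a demand (a_z, 1, b_z) equal to (1, 1, 1), (1, 1, 0) or (0, 1, 2). We require that d_Γ(z) = a_z + 1 + b_z, and that the demand vectors have the same sum over L as over R. Given a labeling of the edges by 1, 2, 3, a node is *correct* if its demand lists the numbers of its edges with each label.

**Lemma 2.** *There is η > 0 such that, for demand graphs with n nodes, it is NP-hard to distinguish the following cases:*

*(i) some labeling makes every node correct;*

*(ii) every labeling leaves at least ηn nodes incorrect.*

**Proof.** Consider 3-SAT formulas with three distinct variables in each clause and five occurrences of each variable. For some δ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction δ of the clauses (Feige ([9])).

For each variable take a cycle with edges e₀, …, e₁₉. Its occurrence number i, for 0 ≤ i ≤ 4, is represented by e_{4i} if it is positive and by e_{4i+1} if it is negative. The ends of these *occurrence edges* have demand (1, 1, 1). The other nodes of the cycle have demand (1, 1, 0).

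For each clause take nodes c_L ∈ L and c_R ∈ R with demand (0, 1, 2). For each of its occurrence edges [u, v], with u ∈ L, add the *connecting edges* [u, c_R] and [v, c_L]. A formula with M clauses gives a demand graph with n = 14M nodes.

Suppose that the formula is satisfied. Give label 1 to the odd edges of the cycle of each true variable, and to the even edges for each false variable. Choose a true literal in each clause. Give label 3 to its occurrence edge and label 2 to its two connecting edges. Give label 3 to all other connecting edges and label 2 to the remaining cycle edges. Every node is then correct.

Conversely, take any labeling. Call a variable *sound* if all nodes on its cycle or adjacent to it are correct. The edges of label 1 then form a perfect matching of that cycle, which defines a truth value as above.

Consider a clause whose three variables are sound. Its node c_R has an edge [u, c_R] of label 2, and u has an edge of label 3. This must be the occurrence edge, because the other cycle edge at u leads to a node of demand (1, 1, 0). So the corresponding literal is true.

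An incorrect node makes at most three variables unsound, and these occur in at most 15 clauses. Hence we may take η = δ/210. ∎

**Proposition 4.** *There is an absolute constant γ > 0 with the following property. For all fixed Δ and j ≥ 1, unless P = NP, no polynomial time algorithm achieves ratio γ√Δ/j for ETSS with Δ + j slots in bipartite multigraphs of maximum degree Δ. This holds even with three distinct weights.*

**Proof.** Put h = ⌊√Δ⌋. If j + 1 > h/4, then √Δ/j < 16, and the claim is trivial for γ ≤ 1/16. So assume j + 1 ≤ h/4, and put

κ₁ = j + 1,  κ₂ = (j + 1)h,  κ₃ = Δ − 1 − κ₂.

Then κ₁ + κ₂ + κ₃ = k and κ₃ ≥ Δ/2. With r = ⌊h/(j + 1)⌋, the three weights are t₁ = rh, t₂ = r and t₃ = 1.

Let Γ be an instance of Lemma 2. By taking disjoint copies, we may assume n ≥ Δ. We construct H from Γ as follows, where an *i-pin* is an edge of weight t_i whose second end is specified in step 4.

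1. The edges of Γ have weight 1. Each node z of Γ gets a mate z′ on the opposite side, joined to z by Δ − j − d_Γ(z) parallel edges of weight 1.
2. The mate z′ gets a_z 1-pins, one 2-pin and b_z 3-pins.
3. Of the two nodes z and z′, the one in R gets j further 1-pins, and the one in L gets j further 2-pins.
4. Each 1-pin ends at a leaf of its own. For i = 2, 3, the i-pins leaving each side are divided into groups of size κ_i, with at most one smaller group per side. Each group ends at a new node, called an *i-collector*.

The multigraph H is bipartite and has maximum degree Δ. It has at most n/h + 2 ≤ 3n/h collectors for the 2-pins, and at most 4n/Δ + 2 ≤ 6n/Δ collectors for the 3-pins.

*Suppose that some labeling of Γ makes every node correct.* Give label i to each i-pin. Among the edges between z and z′, give labels 1, 2 and 3 to

1 − a_z,  κ₂ − j − 1,  κ₃ − b_z

edges, respectively. These numbers add up to Δ − j − d_Γ(z).

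The label counts are now (κ₁, κ₂ − j, κ₃) at the member of {z, z′} in R, and (1, κ₂, κ₃) at the member in L. So the edges of label i have maximum degree at most κ_i in H, and their weights are at most t_i. By König's theorem,

opt_k ≤ κ₁t₁ + κ₂t₂ + κ₃ ≤ 3Δ.  (1)

*Suppose that every labeling leaves at least ηn nodes incorrect.* Take a schedule with k slots. Give label i to the slots of length t_i and to their edges, and label 3 to the empty slots. Let k_i be the number of slots of label i.

An i-pin is *misplaced* if its label is not i, in which case its label is smaller than i. No 1-pin is misplaced. A 2-collector meets at most k₁ misplaced pins, and a 3-collector meets at most k₁ + k₂. Call a node z of Γ *faulty* if z or z′ has a misplaced pin. The number of faulty nodes is at most

3nk₁/h + 6n(k₁ + k₂)/Δ.  (2)

For a node z of Γ, let x₁, x₂, x₃ be the numbers of its edges in Γ with each label. Exactly d_Γ(z) + 2j slots contain no edge between z and z′, and all other edges at z or z′ lie in these slots.

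Let z ∈ R be nonfaulty. Then these slots include at least x₁ + j of label 1, at least 1 + j of label 2, and at least max{x₃, b_z} of label 3. Therefore

x₁ + 1 + max{x₃, b_z} ≤ d_Γ(z) = a_z + 1 + b_z = x₁ + x₂ + x₃,

which gives x₁ ≤ a_z and x₂ ≥ 1. For a nonfaulty z ∈ L, the same count gives a_z + x₂ + max{x₃, b_z} ≤ d_Γ(z), and hence x₁ ≥ a_z and x₂ ≤ 1.

Define D(z) = (x₁ − a_z) − (x₂ − 1) for z ∈ L, and let D(z) be the negative of this expression for z ∈ R. Every edge of Γ has one end on each side, and the two sides have equal total demands. So the numbers D(z) sum to zero.

A nonfaulty node has D(z) ≥ 0, with equality only if it is correct. Every node has D(z) ≥ −4. The number of incorrect nodes is therefore at most five times the number of faulty nodes.

By (2), either k₁ ≥ ηh/30 or k₁ + k₂ ≥ ηΔ/60. Since h² ≥ Δ/2, both cases give

opt_k ≥ ηrΔ/60.  (3)

Finally r ≥ √Δ/(8j). Comparing (1) and (3) proves the proposition for any γ < η/1440. ∎

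### 4.2 A matching approximation algorithm

The algorithm groups the slots into bands and assigns the edges fractionally to the bands. Rounding overloads each band by a constant at each node, and these overloads must be removed without opening any slot. Each node has unused capacity, but it may lie in the wrong bands, and moving it to long slots is expensive. We shall spread it over only half of the bands, the half depending on the node. The two ends of an edge will then be able to absorb an overload together.

#### 4.2.1 Two auxiliary results

The first lemma handles bounded j. It uses the flow technique applied in [5] to instances with two weights.

**Lemma 3.** *ETSS with k slots is approximable in polynomial time within 2√k + 1.*

**Proof.** Let b = ⌈√k⌉. Using flows, find the least t, among the weights and 0, for which some subgraph F contains all edges heavier than t and satisfies

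d_H(v) − (k − b) ≤ d_F(v) ≤ b for every node v.

The b longest slots of an optimum show that t ≤ τ_{b+1} ≤ opt_k/(b + 1). Color F with b colors and the other edges with k − b colors. The cost is at most bτ₁ + kt ≤ (2√k + 1) opt_k. ∎

The second lemma adapts the rounding method of Beck and Fiala ([3]). Iterative rounding followed by König's theorem is also used in coflow scheduling; see Rohwedder and Schnaars ([17]). Here we need the additional property (iii).

For numbers x_{e,c} indexed by edges e and classes c, the *load* x(v, c) is the sum of x_{e,c} over the edges e at v.

**Lemma 4.** *Let a finite set of classes be divided into two parts. For each edge e of a bipartite multigraph, let numbers x_{e,c} ≥ 0 with Σ_c x_{e,c} = 1 be given. In polynomial time one can assign each edge to one class so that:*

*(i) e is assigned to a class c with x_{e,c} > 0;*

*(ii) the number of edges at v assigned to c differs from x(v, c) by less than 6;*

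*(iii) the number of edges at v assigned to either part is the floor or the ceiling of the total load of v in that part.*

**Proof.** Call a variable *free* if it lies strictly between 0 and 1. Only free variables will change. Let z_e be the total mass of e in the first part, and call e *split* if 0 < z_e < 1. Call a pair (v, c) *crowded* if its load involves at least seven free variables.

While a crowded pair exists, we change the free variables while preserving:

- the total mass of each edge;
- the load of each crowded pair;
- the sum of the z_e at each node that has at least two split edges.

We claim that a nonzero change exists. An edge with free variables has m_e ≥ 2 of them, and hence m_e − 1 degrees of freedom. Give (m_e − 1)/2 tokens to each of its ends.

At a node with at least two split edges, two of these edges supply at least one token for the last constraint. Every other edge at the node divides its tokens equally among its m_e free classes, which gives at least 1/4 to each. A crowded pair thus receives at least 5/4 tokens. So the degrees of freedom outnumber the constraints of the last two kinds, which proves the claim. We move in such a direction until a variable reaches 0 or 1, and repeat.

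The sum of the z_e at a node is constant until at most one split edge remains there. It therefore always lies between the floor and the ceiling of its initial value. When no crowded pair remains, the integrality of bipartite flows lets us round the fractional z_e to 0 or 1 within these bounds. Assign each edge to a class of positive current mass in the part so selected. This gives (i) and (iii).

The load of a pair is constant until it involves at most six free variables. Each of these subsequently changes by less than 1, which gives (ii). ∎

#### 4.2.2 Bands and plans

Let ℓ₀ be a sufficiently large absolute constant. In this subsection and the next, we assume that H is (k − s)-regular, where

s = 2^ℓ ≤ √k/4 and ℓ ≥ ℓ₀.

Edges of weight 0 are allowed. Put h = ⌈√k⌉ and λ = √k/s.

Divide the indices 1, …, k into consecutive intervals

A₁, …, A_ℓ, B₁, …, B_ℓ,

called *bands*. The A_i form the first *block* and the B_i form the second. The first index f(X) of a band X is given by

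f(A_i) = 2^{i−1},  f(B_i) = h·2^{i−1}.

Each value of f is at least twice the previous one, and f(B_ℓ) ≤ k/4. It is convenient to use B₀ as another name for A_ℓ. The following bounds are immediate:

- |X| ≤ 4λf(X) for every band X;
- s ≤ |B_p| ≤ h·2^p for 0 ≤ p < ℓ;
- |B_ℓ| ≥ 2s.

Fix lengths t(X) that are nonincreasing along the sequence of bands. A *plan* consists of integer sizes b(X) ≥ 0 with sum k, and numbers x_{e,X} ≥ 0, such that

Σ_X x_{e,X} = 1,  x_{e,X} = 0 if w(e) > t(X),  x(v, X) ≤ b(X).

By König's theorem, a plan with integral x gives a schedule with k slots and cost at most Σ_X b(X)t(X).

The *slack* of v in X is b(X) − x(v, X). By regularity, the slacks of each node add up to s.

#### 4.2.3 Making a plan integral

**Lemma 5.** *From a plan with sizes b(X) = |X|, one can construct in polynomial time an integral plan with the same lengths and with sizes b(X) = O(λf(X)).*

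**Proof.** *Step 1: spreading the slack.* The bands A₁, …, A_{ℓ−1} have fewer than s/2 slots in all. So each node v has total slack at least s/2 in B₀, …, B_ℓ. Choose a median index p(v) ∈ {0, …, ℓ}. That is, v has slack at least s/4 in the bands B_p with 0 ≤ p ≤ p(v), and also in the bands B_p with p ≥ p(v).

To *transfer* g slots from Y to X, we decrease the size of Y by g and increase that of X by g. We also move to X the fraction g/|Y| of the initial mass of every edge in Y. This moves the same fraction of the initial slack of every node. We allow X = Y.

Several transfers can be made simultaneously. The result is a plan, provided that each X precedes or equals its Y, and that at most |Y| slots are taken from each band Y.

Put K = 1560. We make three families of transfers. The first two are as follows.

(T1) For 0 ≤ p < i ≤ ℓ, transfer ⌈4K(i − p)²|B_p|/s⌉ slots from B_p to A_i.

(T2) For 1 ≤ i ≤ p ≤ ℓ, transfer ⌈4Ki²|B_p|/s⌉ slots from B_p to B_i.

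For 1 ≤ i < ℓ, *boundary i* of a block is the pair formed by its bands number i and i + 1. Put μ_i = min{i, ℓ − i}.

(T3) For each block, each boundary i, each ordering (X, X′) of its two bands, and each side of H, transfer 72μ_i slots from B_ℓ to X. The mass so moved is called the *stock* for X → X′ and that side.

The number of slots taken from B_p is at most 8Kℓ³|B_p|/2^ℓ + O(ℓ²). Since |B_p| ≥ 2^ℓ, this is at most |B_p| once ℓ₀ is large enough. From now on, b and x denote the new plan.

We next bound the new sizes. Since h/s ≤ 2λ, the number of slots received by A_i is at most

Σ_{p<i} (8Kλ(i − p)²2^p + 1) + 288i = O(λ2^i).

Since k/s ≤ λh and ℓ ≤ h, the number received by B_i is at most

4Ki²k/s + ℓ + 288i = O(λh2^i).

Together with |X| ≤ 4λf(X), this gives b(X) = O(λf(X)). These sizes will not change again.

Define the *reserves* of a node v by

res(v, A_i) = K(i − p(v))² for i > p(v),
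res(v, B_i) = Ki² for 1 ≤ i ≤ p(v),  (4)

and let all other reserves be 0. Then

x(v, X) ≤ b(X) − res(v, X).  (5)

Indeed, for i > p(v), the transfers (T1) from the bands B_p with p ≤ p(v) bring to A_i a slack of at least (s/4)·4K(i − p(v))²/s. For 1 ≤ i ≤ p(v), the transfers (T2) from the bands B_p with p ≥ p(v) bring to B_i a slack of at least (s/4)·4Ki²/s.

*Step 2: rounding.* Apply Lemma 4 with one class for each stock and one class for the remaining mass of each band. The two parts are the two blocks. Let d(v, X) be the number of edges at v assigned to band X. A band consists of at most five classes, so |d(v, X) − x(v, X)| < 30.

By Lemma 4(iii), we can choose *targets* y(v, X), each equal to the floor or the ceiling of x(v, X), so that y(v, ·) and d(v, ·) have the same sum over each block. By integrality and (5),

|d(v, X) − y(v, X)| ≤ 30,  y(v, X) ≤ b(X) − res(v, X).  (6)

Initially every node had load between |B_ℓ|/2 and |B_ℓ| in B_ℓ. Its load in a stock of boundary i is therefore between 36μ_i and 72μ_i. After rounding, it has between 30μ_i and 78μ_i edges in that stock. Each boundary has four stocks, so

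*each node meets at most 312μ_i edges in the stocks of a given boundary i.*  (7)

By Lemma 4(i), every edge in a stock has weight at most t(B_ℓ). Such an edge may therefore be placed in any band.

*Step 3: repairing the errors.* Consider a node u and a block X₁, …, X_ℓ. For 1 ≤ i < ℓ, put

g_i = Σ_{m≤i} (d(u, X_m) − y(u, X_m)).

The sum over the whole block is zero, so (6) gives |g_i| ≤ 30μ_i. If g_i > 0, the node u issues g_i *requests* X_i → X_{i+1}. If g_i < 0, it issues |g_i| requests X_{i+1} → X_i. If each request moved one edge at u as indicated, and nothing else changed at u, its degrees would become exactly its targets.

To each request X → X′ of u, allot a separate edge [u, v] from the stock for X → X′ and the side of u. There are enough such edges. No edge is allotted twice, since each stock is used by nodes of one side only.

This edge currently lies in X, and we shall place it in some band Y. We *charge* u one unit in Y unless Y = X′. We charge v one unit in Y unless Y = X. The final degree of any node z in any band Y is then at most y(z, Y) plus its charges in Y.

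In particular, we can make either end *pay alone*. Leaving the edge in X charges only u, and moving it to X′ charges only v.

Let p⁻ and p⁺ be the smaller and the larger of p(u) and p(v), with ties broken arbitrarily. A request at boundary i is treated as follows.

- (a) In the first block, if i > 2p⁻, the end with index p⁻ pays alone.
- (b) In the first block, if i ≤ 2p⁻, the edge goes to B_{p⁻}. Here p⁻ ≥ 1.
- (c) In the second block, if i < p⁺, the end with index p⁺ pays alone.
- (d) In the second block, if i ≥ p⁺, the edge goes to A_ℓ.

Fix a node z and write p = p(z). We bound its charges using (7).

- Rule (a) charges z in A_m only from boundaries i ∈ {m − 1, m} with i > 2p. Then m > 2p, and these charges total at most 624m ≤ 1248(m − p).
- Rule (d) charges z only in A_ℓ, and only from boundaries i ≥ p. Then p < ℓ. Since μ_i ≤ ℓ − i, these charges total at most 312(ℓ − p)².
- Rule (c) charges z in B_m only from boundaries i ∈ {m − 1, m} with i < p. Then 1 ≤ m ≤ p, and these charges total at most 624m.
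- Rule (b) charges z in B_m only if 1 ≤ m = p⁻ ≤ p, and only from boundaries i ≤ 2m. These charges total at most 312(1 + 2 + … + 2m) ≤ 936m².

Since 1248 + 312 = 624 + 936 = K, the charges of z in each band are at most its reserve (4). By (6), every final degree in X is at most b(X). The plan is therefore integral and feasible. ∎

#### 4.2.4 The algorithm

The complete algorithm, denoted by SPARE_COLOR, is the following.

1. If k > 2Δ, replace k by 2Δ and j by Δ.
2. If min{j, √k/4} < 2^{ℓ₀}, return the schedule of Lemma 3. Otherwise let s = 2^ℓ be the largest power of two not exceeding this minimum.
3. Take two copies of H. Join the two copies of each node v by k − s − d_H(v) edges of weight 0.
4. Let W be the largest weight. Enumerate the nonincreasing sequences of band lengths with values in {W·2^{−m} : 0 ≤ m ≤ ⌈log₂ k⌉}. For each sequence, search by linear programming for a plan with sizes |X|.
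5. Apply Lemma 5 and König's theorem to each plan found. Return the cheapest schedule, restricted to H.

**Proposition 5.** *Let H be a bipartite multigraph of maximum degree Δ, and let k = Δ + j with j ≥ 1, where Δ and j are part of the input. Algorithm SPARE_COLOR runs in polynomial time and returns a schedule with at most k slots and cost O(1 + √Δ/j) opt_k.*

**Proof.** Some unrestricted optimum has at most 2Δ − 1 slots ([5], Corollary 2). So step 1 preserves the optimum, and when it applies, the bound to be proved is a constant. We may thus assume k ≤ 2Δ.

If the algorithm stops in step 2, then j or k is bounded by a constant. In either case 2√k + 1 = O(1 + √Δ/j). If it does not stop, then

λ = √k/s ≤ max{2√k/j, 8} = O(1 + √Δ/j).

Step 3 produces a (k − s)-regular bipartite multigraph. It preserves opt_k: color both copies identically, and give the new edges at v colors that are missing at v.

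Step 4 considers at most 2^{2ℓ + ⌈log₂ k⌉} ≤ k² sequences. Hence the running time is polynomial.

Take an optimal schedule. Consider the sequence in which t(X) is the least permitted value that is at least τ_{f(X)}. Grouping the slots of this schedule into bands shows that a plan exists for this sequence. Moreover t(X) ≤ 2τ_{f(X)} + W/k.

Let f′ be the first index of the band preceding X, or 0 if X = A₁. Then f(X) ≤ 2(f(X) − f′). So f(X)τ_{f(X)} is at most twice the sum of the τ_i with f′ < i ≤ f(X). Summing over the bands gives Σ_X f(X)τ_{f(X)} ≤ 2 opt_k. Also Σ_X f(X) ≤ k and W ≤ opt_k. Therefore

Σ_X f(X)t(X) ≤ 5 opt_k.

By Lemma 5, the schedule obtained from this sequence has k slots and cost O(λ) opt_k. ∎

Propositions 4 and 5 together give the announced result.

**Corollary 1.** *Unless P = NP, the best polynomial time ratio for ETSS in bipartite multigraphs of maximum degree Δ with j ≥ 1 spare slots is Θ(1 + √Δ/j). In particular, with j = j(Δ) spare slots, a ratio independent of Δ is achievable if and only if j(Δ) = Ω(√Δ).*

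**Remark 2.** We have not optimized the constants, and those of Proposition 5 are large. That proposition applies in particular to simple bipartite graphs. The reduction of Proposition 4, however, relies on the parallel edges between z and z′. We leave open whether fewer spare slots suffice for a constant ratio in simple graphs.
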